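\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\lcm}{\operatorname{lcm}}

\title{Makespan Minimization with Many Release Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programs for makespan minimization on $m$ machines stop being short when jobs have release dates, since every release date adds $m$ constraints. We ask which variants nevertheless remain fixed-parameter tractable in $m$ and the maximum processing time $p_{\max}$. On related machines, release dates, eligibility restrictions and weighted rejection can be handled together in $\widetilde O(p_{\max}^{m(m+2)}\cdot n^{1+o(1)})$ time. This follows from a proximity bound that is independent of the number of release dates. In contrast, combining release dates with limits on the number of jobs per machine is W[1]-hard for the parameter $m+p_{\max}$, even on identical machines. For unrelated machines with release dates and binary encoded job multiplicities, the two-machine problem is fixed-parameter tractable in $p_{\max}$, while the three-machine problem is NP-hard for $p_{\max}=7$.
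\end{abstract}

\section{Introduction}

An integer linear program (ILP) is \emph{short} if it has few constraints. Eisenbrand and Weismantel~\cite{EW} solve bounded ILPs with a fixed number $d$ of constraints in time whose dependence on the largest coefficient $a_{\max}$ is $a_{\max}^{O(d^2)}$. Chen, Mao, and Zhang recently lowered the exponent to almost $d$ for feasibility~\cite{CMZ1} and to almost $2d$ for optimization~\cite{CMZ2}. Hermelin and Shabtay~\cite{HS} proposed short ILPs for makespan minimization on $m$ machines under four side constraints, taken one at a time: capacities, rejection, eligibility, and release dates. The last of these stands apart. Its program is short only if the number $r_\#$ of distinct release dates is small, and $r_\#$ appears in the exponent of the stated running time.\footnote{We quote the bounds of~\cite{HS} as stated and do not use them. Lemma~1 of its February 2026 version fails for two identical machines, processing times $1,1,3,3,3$ and $C=5$. Taking job~5 twice and job~1 three times is feasible for their $\text{ILP}_1$ with a positive objective value, although the total processing time exceeds $2C$.}

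In this paper we ask which of the other side constraints can be combined with an unbounded number of release dates while keeping fixed-parameter tractability. For related machines we answer this completely: eligibility and rejection can, and capacities cannot unless $\text{FPT}=\text{W[1]}$.

\paragraph{The standard ILP with release dates.}
There are $n$ jobs and $m$ machines $M_1,\ldots,M_m$ with positive integer speeds $q_i$. Job $j$ has an integer release date $r_j\ge0$ and an integer processing time $1\le p_j\le p_{\max}$. It runs without interruption for $p_j/q_i$ time units if assigned to $M_i$. With \emph{eligibility restrictions}, it may only use machines from a set $M(j)\subseteq[m]=\{1,\ldots,m\}$. With \emph{rejection}, it has a positive integer weight $w_j$, and jobs of total weight at most a given $W$ may be left out. With \emph{capacities}, $M_i$ may process at most $b_i$ jobs. On \emph{unrelated} machines, job $j$ takes $p_{i,j}\in[p_{\max}]$ time units on $M_i$.

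Number the jobs so that $r_1\ge\cdots\ge r_n$, and place rejected jobs on a dummy machine $M_0$. The \emph{prefix loads} of an assignment $\sigma$, where $\sigma(j)\in M(j)\cup\{0\}$, are
\[
\ell^\sigma_i(t)=\sum_{j\le t,\ \sigma(j)=i}p_j\qquad(i\in[m],\ t\in[n]).
\]
For a target makespan $C$, let $c_i(t)=\max\{0,\lfloor q_i(C-r_t)\rfloor\}$. The jobs on $M_i$ can be completed by time $C$ if and only if $\ell_i^\sigma(t)\le c_i(t)$ for all $t$. The condition is necessary as no job in $[t]$ starts before $r_t$. It is sufficient as we may start each job $t$ of $M_i$ at time $C-\ell^\sigma_i(t)/q_i$. In the absence of capacities we thus get the following program, in which $x_{i,j}=0$ for $i\notin M(j)\cup\{0\}$:
\begin{alignat}{3}
&\min &\quad& \sum_{j\in[n]}w_jx_{0,j} && \tag{$\text{ILP}_0$}\\
&\text{s.t.} && \sum_{j\le t}p_jx_{i,j}\le c_i(t) &\qquad& \forall\, i\in[m],\ t\in[n]\notag\\
& && \sum_{i=0}^m x_{i,j}=1,\quad x_{0,j},\ldots,x_{m,j}\in\{0,1\} && \forall\, j\in[n].\notag
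\end{alignat}
Makespan $C$ is achievable exactly when the optimum is at most $W$, and $W=0$ gives the problem without rejection.

\paragraph{Our contribution.}
The program $\text{ILP}_0$ is not short. Still, we show that every optimal solution of its linear relaxation has an optimal integral counterpart whose prefix loads all differ from it by at most $30m^3p_{\max}^{m+2}$. For fixed $m\ge2$, this bound is tight up to a factor of $O(p_{\max}^2)$. It gives our main result.\footnote{The notation $\widetilde O(\cdot)$ hides a factor of $m^{O(m)}$ and a fixed polynomial in the logarithms of $n$ and of the input numbers.} A \emph{compact} input lists the distinct job types, each with its multiplicity in binary.

\begin{theorem}\label{thm:main}
\threefield{Qm}{r_j,M(j),rej}{C_{\max}} can be solved in $\widetilde O(p_{\max}^{m(m+2)}\cdot n^{1+o(1)})$ time. Compact inputs with $\nu$ job types can be solved in $\widetilde O(p_{\max}^{2m(m+2)}\cdot\nu^{1+o(1)})$ time.
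\end{theorem}

Without rejection we have $\nu\le2^mp_{\max}r_\#$, so $r_\#$ moves from the exponent to an almost linear factor.

We next show that \threefield{P}{r_j,cap}{C_{\max}}, the problem with capacities on identical machines, is W[1]-hard for the parameter $m+p_{\max}$. This classifies all combinations of the four side constraints on related machines. Finally, for compact inputs on unrelated machines, we locate the boundary of tractability between two and three machines. Table~\ref{tab} lists the results.

\begin{table}[bt]
\centering\small
\begin{tabular}{c|c|c}
Variant & Classical dynamic program & New result\\ \hline\hline
\threefield{Qm}{r_j,M(j)}{C_{\max}} & $\widetilde O(p_{\max}^{m-1}\cdot n^m)$ & $\widetilde O(p_{\max}^{m(m+2)}\cdot n^{1+o(1)})$\\ \hline
\threefield{Qm}{r_j,M(j),rej}{C_{\max}} & $\widetilde O(p_{\max}^{m}\cdot n^{m+1})$ & $\widetilde O(p_{\max}^{m(m+2)}\cdot n^{1+o(1)})$\\ \hline
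\threefield{P}{r_j,cap}{C_{\max}} & $(p_{\max}\cdot n)^{O(m)}$ & W[1]-hard for $m+p_{\max}$\\ \hline\hline
\threefield{R2}{r_j}{C_{\max}}, compact & $\widetilde O(p_{\max}\cdot n^2)$ & $2^{O(p_{\max})}\cdot|I|^{O(1)}$\\ \hline
\threefield{R3}{r_j}{C_{\max}}, compact & $\widetilde O(p_{\max}^2\cdot n^3)$ & NP-hard for $p_{\max}=7$
\end{tabular}
\caption{Results for an arbitrary number of release dates. Here $|I|$ is the length of the compact input, which may be exponentially smaller than $n$.}\label{tab}
\end{table}

\paragraph{Previous Work.}
The middle column of Table~\ref{tab} comes from dynamic programming over machine loads~\cite{LM,HoSa}, where the exponent of $n$ grows with $m$. Without release dates, fixed-parameter algorithms based on $p_{\max}$ go back to Mnich and Wiese~\cite{MW} and to Knop and Kouteck\'y~\cite{KK}. Knop \emph{et al.}~\cite{KKLMO} allow release dates, but their parameters include the number of job types, which is at least $r_\#$. Likewise, applying the solvers of~\cite{EW,CMZ1,CMZ2} to the prefix constraints puts $r_\#$ in the exponent.

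The closest results concern identical machines on which every job can run anywhere. Klein, Polak, and Rohwedder~\cite{KPR} showed, for tardy processing time, that some optimal schedule keeps the prefix loads of any two machines within $O(p_{\max}^2)$ of each other. Bringmann, Hermelin, Koana, and Shabtay~\cite{BHKS} extended this to other objectives. They solve \threefield{Pm}{}{L_{\max}}, the mirror image of \threefield{Pm}{r_j}{C_{\max}}, in $O(p_{\max}^{2m-2}n)$ time, and \threefield{Pm}{}{\sum w_jU_j} in $O(p_{\max}^{2m-1}n^2)$ time. In these special cases their dependence on $p_{\max}$ is better than ours. Klein \emph{et al.} also showed that slightly more general triangular ILPs are strongly NP-hard, so the shape of $\text{ILP}_0$ alone does not make it tractable.

We take the idea of pruning the dynamic program by prefix loads from~\cite{KPR,BHKS}, and that of searching near a fractional optimum from~\cite{EW}. The proofs in~\cite{KPR,BHKS} swap jobs between two machines. Under eligibility restrictions, loads may be arbitrarily unbalanced and two machines may have no job in common. Our new step finds an exchange along a cycle of machines that respects all release dates. To our knowledge, fixed-parameter tractability with both release dates and eligibility was unknown even for unit speeds and no rejection.

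\section{The linear relaxation}\label{sec:lp}

We collect here the tools needed for Theorem~\ref{thm:main}, writing $p=p_{\max}$ from now on. Let $x^*$ be a feasible solution of the linear relaxation of $\text{ILP}_0$, let $\ell_i^*(t)=\sum_{j\le t}p_jx^*_{i,j}$, and put $y_0(j)=w_j/p_j$. By complementary slackness, $x^*$ is optimal if and only if there are \emph{prices} $y_i(1)\ge\cdots\ge y_i(n)\ge y_i(n+1)=0$, for $i\in[m]$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item If $x^*_{i,j}>0$, then $i$ minimizes $y_i(j)$ over $M(j)\cup\{0\}$.
\item If $i\in[m]$ and $y_i(t)>y_i(t+1)$, then $\ell^*_i(t)=c_i(t)$.
\end{enumerate}
Here $y_i(t)-y_i(t+1)$ is the dual variable of the constraint for $i$ and $t$.

The relaxation is a minimum cost flow problem with $O(mn)$ arcs. Each machine is a path to the sink whose $t$-th arc has capacity $\min\{c_i(t),np\}$. Job $j$ supplies $p_j$ units, which enter an eligible path just before its $j$-th arc, or go directly to the sink at cost $y_0(j)$ per unit. Conditions (P1) and (P2) are invariant under increasing bijections of $[0,\infty)$, so we may replace the costs by their ranks.

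\begin{theorem}[\cite{vdB}]\label{thm:flow}
In a network with $N$ arcs and integer demands, capacities and costs bounded by $U\ge2$, a minimum cost flow can be computed deterministically in $N^{1+o(1)}\log^2U$ time.
\end{theorem}

Our analysis also uses a rounding theorem of B\'ar\'any and Grinberg.

\begin{theorem}[\cite{BG}]\label{thm:BG}
Let $V_1,\ldots,V_n$ be finite subsets of the unit ball of a norm on $\mathbb R^m$, each containing $0$ in its convex hull. There are $v_j\in V_j$ with $\|v_1+\cdots+v_t\|\le2m$ for all $t\in[n]$.
\end{theorem}

Let $e_1,\ldots,e_m$ be the unit vectors and $e_0=0$. Apply the theorem in the maximum norm to $V_j=\{\frac{p_j}{p}(e_i-\sum_{i'}x^*_{i',j}e_{i'}):x^*_{i,j}>0\}$. We obtain an assignment $\tau$, possibly infeasible, such that for all $i\in[m]$ and $j,t\in[n]$,
\begin{equation}\label{eq:tau}
x^*_{\tau(j),j}>0\qquad\text{and}\qquad|\ell_i^\tau(t)-\ell_i^*(t)|\le E:=2mp.
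\end{equation}

\section{Related machines with eligibility and rejection}

In this section we prove Theorem~\ref{thm:main}. Fix an optimal fractional solution $x^*$, its prices, and an assignment $\tau$ satisfying~\eqref{eq:tau}. Among the optimal solutions of $\text{ILP}_0$, let $\sigma$ minimize the number of \emph{misplaced} jobs, meaning jobs with $\sigma(j)\ne\tau(j)$. Let $D_i(t)=\ell^\tau_i(t)-\ell^\sigma_i(t)$. We will show that if some $|D_i(t)|$ is large, then some misplaced jobs can be moved to their machines in $\tau$ at no cost.

A misplaced job $j$ gives rise to $p_j$ unit \emph{transfers}, each of which leaves $M_{\sigma(j)}$, enters $M_{\tau(j)}$, and has \emph{position} $j$. For every $i\in[m]$ we also introduce $|D_i(n)|$ \emph{virtual} jobs of processing time $1$ and weight $0$. Each has one transfer at position $n+1$, going from $M_i$ to $M_0$ if $D_i(n)>0$, and from $M_0$ to $M_i$ otherwise. Given a set $H$ of transfers, let $h_i(t)$ be the number of its transfers at positions at most $t$ that enter $M_i$, minus the number of those that leave $M_i$.

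We first select transfers among which exchanges cannot increase the rejected weight.

\begin{lemma}\label{lem:select}
For all $i_0\in[m]$ and $t_0\in[n]$ there are a set $H$ of transfers and a number $\lambda$ such that:
\begin{enumerate}[label=(\roman*)]
\item For all $i\in[m]$ and $t\in[n]$, the value $h_i(t)$ lies between $0$ and $D_i(t)$, and $h_i(n+1)=0$.
\item $|h_{i_0}(t_0)|\ge|D_{i_0}(t_0)|-2mE$.
\item A real or virtual job $j$ has $w_j\ge\lambda p_j$ if it has a transfer in $H$ that leaves $M_0$, and $w_j\le\lambda p_j$ if it has a transfer in $H$ that enters $M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a directed multigraph with a vertex $(i,t)$ of price $y_i(t)$ for all $i\in[m]$ and $t\in[n+1]$, and with one root that stands for all pairs $(0,t)$. A transfer from $M_i$ to $M_{i'}$ at position $t$ is an arc from $(i,t)$ to $(i',t)$. For $i\in[m]$ and $t\in[n]$, add $|D_i(t)|$ parallel \emph{carry arcs}, directed forward from $(i,t)$ to $(i,t+1)$ if $D_i(t)>0$, and backward otherwise. The in-degree equals the out-degree at every non-root vertex, and hence also at the root. So the arcs can be partitioned into simple directed cycles. Exactly $|D_{i_0}(t_0)|$ of these use a carry arc between $(i_0,t_0)$ and $(i_0,t_0+1)$, and we consider only those cycles.

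Let $\lambda=y_{i_0}(t_0)$. Call a backward carry arc from $(i,t+1)$ to $(i,t)$ \emph{bad} if
\[
y_i(t+1)<\lambda\le y_i(t)\qquad\text{or}\qquad y_i(t+1)\le\lambda<y_i(t).
\]
For each $i$ this happens for at most two values of $t$. For such $t$, (P2) and~\eqref{eq:tau} give $\ell_i^\tau(t)\ge c_i(t)-E$, so $D_i(t)\ge-E$. There are thus at most $2mE$ bad arcs. Discard the cycles containing one, and let $H$ consist of the transfers on the remaining cycles.

These cycles enter the set $\{(i,1),\ldots,(i,t)\}$ as often as they leave it. Hence $h_i(n+1)=0$, and for $t\le n$ the value $h_i(t)$ is the signed number of their carry arcs between $(i,t)$ and $(i,t+1)$. This proves (i) and (ii).

For (iii), note that by (P1) and the monotonicity of prices, an arc between non-root vertices can increase the price only if it is a backward carry arc. Take a remaining cycle through the root. It leaves the root by a transfer of some job $j$ to a vertex $v$, passes through $(i_0,t_0)$, and returns from a vertex $v'$ by a transfer of some job $j'$. As it has no bad arc, the price of $v$ is at least $\lambda$ and the price of $v'$ is at most $\lambda$. By (P1), $w_j/p_j$ is at least the price of $v$, and $w_{j'}/p_{j'}$ is at most the price of $v'$. For a virtual job, both quantities being compared are $0$.
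\end{proof}

The cycles in this proof may be very long, and they move single units of load. We need a short cycle that is wide enough to move whole jobs. Let $\theta=p^{m+2}+E$. For each ordered pair of distinct machines, including $M_0$, sort the transfers of $H$ from the first machine to the second by position. Cut this list into consecutive \emph{blocks} of exactly $\theta$ transfers, leaving fewer than $\theta$ at its end. Let $\first(B)$ and $\last(B)$ be the smallest and largest position in a block $B$. If $B$ enters $M_i$ and $B'$ leaves $M_i$, we write $B\to B'$ when either $i=0$ or
\[
h_i(t)\ge\theta\qquad\text{for all $t$ with }\first(B)\le t<\last(B').
\]

\begin{lemma}\label{lem:cycle}
If $|h_{i_0}(t_0)|\ge8m^2\theta$, then there is a cycle $B_1\to\cdots\to B_k\to B_1$ of blocks that enter pairwise distinct machines.
\end{lemma}

\begin{proof}
It is enough to find any cycle of the relation $\to$. Indeed, suppose a shortest cycle has two steps $B_a\to B_{a+1}$ and $B_b\to B_{b+1}$ at the same machine, named so that $\last(B_{a+1})\le\last(B_{b+1})$. Then $B_b\to B_{a+1}$, which gives a shorter cycle.

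Fix a machine $M_i$, possibly $M_0$. Let $I_1,\ldots,I_u$ be the blocks entering it, sorted by $\first$, and let $O_1,\ldots,O_v$ be the blocks leaving it, sorted by $\last$. Equally many transfers of $H$ enter and leave $M_i$, and there are $m$ lists in each direction, so $|u-v|\le m$. Let $\alpha(t)$ count the entering blocks with $\first\le t$, and let $\beta(t)$ count the leaving blocks with $\last\le t$. In each of the $2m$ lists, the number of transfers at positions at most $t$ differs by less than $\theta$ from $\theta$ times the number of blocks counted. Therefore
\begin{equation}\label{eq:count}
\bigl|h_i(t)/\theta-(\alpha(t)-\beta(t))\bigr|<2m.
\end{equation}

For $i\neq0$ and $1\le b\le u-2m$, \emph{link} $I_{b+2m}$ to $O_b$. If $\first(I_{b+2m})\le t<\last(O_b)$, then $\alpha(t)-\beta(t)\ge2m+1$, and so $h_i(t)\ge\theta$ by~\eqref{eq:count}. Thus $I_{b+2m}\to O_b$. For $i=0$, link $I_b$ to $O_b$ for all $b\le\min\{u,v\}$. Every block now has at most one incoming and one outgoing link, and at most $2m^2+m$ blocks have no outgoing link. If the links contain a cycle we are done. Otherwise they partition all blocks into at most $2m^2+m$ paths.

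Now take $i=i_0$, $\alpha=\alpha(t_0)$, and $\beta=\beta(t_0)$. By~\eqref{eq:count}, one of the following cases applies.
\begin{itemize}
\item $\alpha-\beta>8m^2-2m$. Then the links with $\beta<b\le\alpha-2m$ satisfy $\first(I_{b+2m})\le t_0<\last(O_b)$.
\item $\beta-\alpha>8m^2-2m$. Then the links with $\alpha<b\le\beta-3m$ satisfy $\last(O_b)\le t_0<\first(I_{b+2m})$. These links exist because $\beta-3m\le v-3m\le u-2m$.
\end{itemize}
In either case we have listed more than $8m^2-5m\ge2m^2+m$ links. Two of them, say $I\to O$ followed by $I'\to O'$, lie on the same path. It remains to see that $I'\to O$, as this closes a cycle with the subpath from $O$ to $I'$. In the first case, the intervals $[\first(I),\last(O))$ and $[\first(I'),\last(O'))$ both contain $t_0$, so together they cover $[\first(I'),\last(O))$. In the second case the latter interval is empty.
\end{proof}

We can now prove the proximity bound. Let $\Delta=30m^3p^{m+2}$.

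\begin{lemma}\label{lem:prox}
We have $|\ell_i^\sigma(t)-\ell_i^*(t)|\le\Delta$ for all $i\in[m]$ and $t\in[n]$.
\end{lemma}

\begin{proof}
Since $\theta\le3mp^{m+2}$, we have $\Delta\ge8m^2\theta+(2m+1)E$. If the claim fails at $(i_0,t_0)$, then $|D_{i_0}(t_0)|\ge8m^2\theta+2mE$. Lemmas~\ref{lem:select} and~\ref{lem:cycle} then give a cycle of blocks $B_1,\ldots,B_k$ entering distinct machines, where $2\le k\le m+1$.

For each $a\in[k]$ there is a value $s_a\in[p]$ such that at least $\theta/p\ge p^{m+1}$ transfers in $B_a$ belong to jobs of processing time $s_a$. Let $L=s_1\cdots s_k\le p^{m+1}$. Each such job has only $s_a$ transfers, so we can choose a set $J_a$ of $L/s_a$ of these jobs. The sets $J_a$ are disjoint, and each has total processing time $L$. Obtain $\sigma'$ from $\sigma$ by moving every real job $j$ in these sets to $M_{\tau(j)}$.

We check that $\sigma'$ is feasible. Let $M_i$ with $i\ne0$ be entered by $B_a$ and left by $B_{a+1}$, and let $t\in[n]$. If $t<\first(B_a)$ or $t\ge\last(B_{a+1})$, then the prefix load of $M_i$ at $t$ does not increase. For other $t$ it increases by at most $L$. There we have $h_i(t)\ge\theta$, so $D_i(t)\ge\theta$ by Lemma~\ref{lem:select}(i), and
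\[
c_i(t)-\ell^\sigma_i(t)\ \ge\ \ell^*_i(t)-\ell_i^\sigma(t)\ \ge\ D_i(t)-E\ \ge\ p^{m+2}\ \ge\ L.
\]

The assignment $\sigma'$ is also optimal. If the cycle avoids $M_0$, the rejected jobs are unchanged. Otherwise, by Lemma~\ref{lem:select}(iii), the chosen set leaving $M_0$ has weight at least $\lambda L$, and the one entering $M_0$ has weight at most $\lambda L$. Virtual jobs contribute nothing to either weight.

Finally, some chosen job is real, because no machine other than $M_0$ is both entered and left by virtual transfers. So $\sigma'$ has fewer misplaced jobs than $\sigma$, a contradiction.
\end{proof}

The algorithm computes $x^*$ by Theorem~\ref{thm:flow}. It then evaluates
\[
F_t[\ell]=\min\Bigl\{F_{t-1}[\ell]+w_t,\ \min_{i\in M(t)}F_{t-1}[\ell-p_te_i]\Bigr\},\qquad F_0[0]=0,
\]
on the integer vectors $\ell$ with $0\le\ell_i\le c_i(t)$ and $|\ell_i-\ell^*_i(t)|\le\Delta$ for all $i$, treating all other entries as $\infty$. Finite entries correspond to feasible partial assignments, and by Lemma~\ref{lem:prox} the least entry of $F_n$ is the optimum of $\text{ILP}_0$. There are at most $(2\Delta+1)^m=m^{O(m)}p^{m(m+2)}$ entries for each $t$. The optimal makespan is a multiple of $1/(q_1\cdots q_m)$ and is at most $r_1+np$, so binary search finds it.

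For a compact input, order the jobs so that those of one type are consecutive. Only the constraints at the end of each type matter. We solve the flow problem with one supply vertex per type, and sharing its solution equally among the jobs of each type defines $x^*$. We keep tables only at the ends of types. Two load vectors in consecutive tables determine how many jobs of the type go to each machine and how many are rejected, so each of the at most $(2\Delta+1)^{2m}$ transitions takes $O(m)$ operations. This completes the proof of Theorem~\ref{thm:main}.

The exponent in Lemma~\ref{lem:prox} cannot be lowered below $m$ when $m\ge2$. For large $p$, take distinct primes $s_1,\ldots,s_m\in[p/2,p]$ with product $L$, and set $C=1$ and $q_i=L-s_i$. For $i=1,\ldots,m$ in this order, create $L/s_i-1$ jobs of processing time $s_i$ and release date $0$, eligible for $M_i$ and $M_{i+1}$, where $M_{m+1}=M_1$. A solution without rejection fills all machines, so it places the same load $z$ from every class $i$ on $M_{i+1}$. Integrality forces $z=0$, whereas $z=L-p$ is fractionally feasible. After the first class, the two prefix loads of $M_2$ differ by $L-p=\Omega(p^m)$.

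\section{Capacities}\label{sec:cap}

We next show that Theorem~\ref{thm:main} is unlikely to extend to capacities. Both of our reductions arrange the jobs in \emph{rounds} $1,\ldots,T$ with budgets $d_1\le\cdots\le d_T$. We set $C=d_T$ and release the jobs of round $t$ at time $C-d_t$. The \emph{slack} $s_i(t)$ is $d_t$ minus the load that rounds $1,\ldots,t$ put on $M_i$, and $s_i(0)=0$. As in the introduction, an assignment can be completed by time $C$ if and only if all its slacks are non-negative.

We reduce from \textsc{Unary Bin Packing}, which is W[1]-hard when parameterized by the number $k$ of bins~\cite{JKMS}. After adding unit items and doubling all numbers, we may assume that every item has size at least $2$ and that the sizes sum to $kB$, where $B$ is the bin size. We use $m=2k$ identical machines, and for odd $i$ the pair $M_i,M_{i+1}$ represents \emph{bin $i$}. An item will be packed by passing slack back and forth within a pair. The two directions use different numbers of jobs, so the capacities record the contents of the bin.

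Let $L=\lcm(1,\ldots,4m)$ and $d_t=tL$. A \emph{batch of type $u$} consists of $u$ jobs of processing time $L/u$. In each round, every machine $M_i$ \emph{owns} one batch. This batch is \emph{private} and has type $4i-2$, with the following exceptions:
\begin{itemize}
\item In an \emph{opening} round, for each $i<m$, the batch of $M_{i+1}$ has type $4i$.
\item In a \emph{closing} round, for each $i<m$, the batch of $M_i$ has type $4i$.
\item In a \emph{forth} round, for each odd $i$, the batch of $M_{i+1}$ has type $4i$.
\item In a \emph{back} round, for each odd $i$, the batch of $M_i$ has type $4i+1$.
\end{itemize}
We say that batches of types $4i$ and $4i+1$ are \emph{shared} by $M_i$ and $M_{i+1}$. The first round has only private batches, and the batch of $M_1$ is omitted from it. Then, for each item in turn, of size $a$ say, there are an opening round, $a$ repetitions of a forth round followed by a back round, and a closing round. The last round has only private batches, and $M_1$ owns two of them. Thus the slacks sum to $L$ after every round but the last, and to $0$ after the last. If $M_i$ owns $n^0_i$ jobs in total, its capacity is $b_i=n_i^0-B$ for odd $i$, and $b_i=n_i^0+B$ for even $i$.

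For the analysis, let $y_i(1)=2i(i-1)$. Decrease $y_i$ by $1$ after each forth round if $i$ is odd, and after each back round if $i$ is even. Define the \emph{cost} of a job $j$ of round $t$ on $M_i$ as $y_i(t)p_j/L-i$. For a job of type $u$, the cost on $M_{i+1}$ minus the cost on $M_i$ has the sign of $y_{i+1}(t)-y_i(t)-u$. The difference $y_{i+1}(t)-y_i(t)$ is $4i$, except in back rounds, where it is $4i+1$ for odd $i$ and $4i-1$ for even $i$. Hence a private job is cheapest exactly on its owner, and a shared job exactly on the two machines sharing it.

Call an assignment \emph{tight} if all slacks are non-negative, every job is on a cheapest machine, and $s_i(t)=0$ whenever $y_i$ decreases after round $t$. Let $n_i$ denote the number of jobs assigned to $M_i$.

\begin{lemma}\label{lem:tight}
Every tight assignment determines a distribution of the items among the bins such that $n_i=n_i^0-X_i$ and $n_{i+1}=n^0_{i+1}+X_i$ for odd $i$, where $X_i$ is the total size in bin $i$. Every distribution, whether or not it respects the bin size, arises in this way.
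\end{lemma}

\begin{proof}
Consider the forth and back rounds of one item. No job leaves its pair of machines in these rounds, so the total slack $z_i$ of bin $i$ is constant. All of it is on $M_{i+1}$ after a forth round, and on $M_i$ after a back round. The first back round shows that $z_i$ is a multiple of $L/(4i+1)$, and the second forth round shows that it is a multiple of $L/(4i)$. As $4i$ and $4i+1$ are coprime, $z_i/L$ is an integer. So one bin has $z_i=L$ and the others have $z_i=0$. We put the item in the former.

Each machine both owns and receives a total load of $TL$, and jobs only move from their owner to an adjacent machine. So the net load moved between $M_i$ and $M_{i+1}$ is zero for every $i$. For even $i$, all jobs involved have type $4i$, and the net number of jobs moved is zero too. For odd $i$, exactly $X_i$ batches of type $4i+1$ move from $M_i$ to $M_{i+1}$. They are balanced by a net load of $X_iL$ in jobs of type $4i$. Thus $M_i$ loses $(4i+1)X_i-4iX_i=X_i$ jobs to $M_{i+1}$.

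Conversely, suppose that an item is to go in bin $i$. In its opening round, give the batch of $M_{g+1}$ to $M_g$ for all $g<i$, which moves the slack $L$ from $M_1$ to $M_i$. In its forth and back rounds, give the batch shared by $M_i$ and $M_{i+1}$ to the one that does not own it. In its closing round, give the batch of $M_g$ to $M_{g+1}$ for all $g<i$, which returns the slack to $M_1$. Leaving all other batches with their owners gives a tight assignment.
\end{proof}

\begin{lemma}\label{lem:force}
Every assignment with non-negative slacks that respects the capacities is tight.
\end{lemma}

\begin{proof}
In any assignment with non-negative slacks, $s_i(T)=0$, and round $t$ puts load $L+s_i(t-1)-s_i(t)$ on $M_i$. Summation by parts gives
\begin{equation}\label{eq:cost}
(\text{total cost})+\frac1L\sum_{i}\sum_{t<T}\bigl(y_i(t)-y_i(t+1)\bigr)s_i(t)\ =\ \sum_{i,t}y_i(t)-\sum_i i\,n_i.
\end{equation}
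Let $\Gamma$ be the sum of the cheapest costs of all jobs. The left-hand side is at least $\Gamma$, with equality exactly for tight assignments.

Lemma~\ref{lem:tight} gives $k$ tight assignments, one for each bin, that put all items in that bin. Over these assignments each $X_i$ averages $B$, so each $n_i$ averages $b_i$. Averaging~\eqref{eq:cost} yields $\Gamma=\sum_{i,t}y_i(t)-\sum_i i\,b_i$. Now the capacities sum to $n$, so an assignment that respects them has $n_i=b_i$ for all $i$. Its right-hand side in~\eqref{eq:cost} is $\Gamma$, and hence it is tight.
\end{proof}

By the two lemmas, makespan $C$ is achievable if and only if the items can be distributed with $X_i=B$ for every bin. The construction takes polynomial time, and it has $m=2k$ and $p_{\max}\le L=2^{O(k)}$. We obtain:

\begin{theorem}\label{thm:cap}
\threefield{P}{r_j,cap}{C_{\max}} is W[1]-hard when parameterized by $m+p_{\max}$.
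\end{theorem}

Without release dates, the other three side constraints fit in one short ILP. Group the jobs into at most $2^mp$ classes by processing time and eligible set. Use an integer variable for each class and eligible machine, and a binary rejection variable for each job. There are $2m$ machine constraints and one constraint per class, all with coefficients at most $p$, and the weights appear only in the objective. This program is solvable in fixed-parameter time by~\cite{EW}. Together with Theorems~\ref{thm:main} and~\ref{thm:cap}, this gives:

\begin{corollary}
Consider makespan minimization on related machines with any subset of release dates, eligibility, rejection and capacities, parameterized by $m+p_{\max}$. The problem is W[1]-hard if the subset contains both release dates and capacities, and fixed-parameter tractable otherwise.
\end{corollary}

\section{Unrelated machines}

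We now turn to compact inputs on unrelated machines, with release dates as the only side constraint. We begin with two machines, where we store the table of the dynamic program in compressed form. Fix $C$ and $t$, and let $L=\lcm(1,\ldots,p)=2^{O(p)}$. Let $f_t(A)$ be the least load on $M_2$ over all feasible assignments of the jobs in $[t]$ that put load at most $A$ on $M_1$, or $\infty$ if there is none. A \emph{piece} of a function on the integers is an interval on which it is affine or identically $\infty$.

\begin{lemma}\label{lem:pieces}
For every integer $r$, the domain of $k\mapsto f_t(r+kL)$ can be partitioned into $2^{O(p)}$ pieces.
\end{lemma}

\begin{proof}
We may assume that a feasible assignment of $[t]$ exists. For two such assignments $\sigma,\sigma'$, let $\alpha(u)=\ell_1^{\sigma'}(u)-\ell_1^\sigma(u)$ and $\beta(u)=\ell_2^{\sigma}(u)-\ell_2^{\sigma'}(u)$. Both start at $0$. They increase, by at most $p$, exactly at the jobs that $\sigma$ puts on $M_2$ and $\sigma'$ puts on $M_1$. Call these jobs \emph{rising}.

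Suppose $\alpha(t)>p$, and let $j$ be least such that $\alpha\ge p$ throughout $[j,t]$. Then $j$ is rising, and moving it to $M_1$ keeps $\sigma$ feasible. The result has less load on $M_1$ than $\sigma'$, and less load on $M_2$ than $\sigma$. By this and the symmetric argument, consecutive Pareto optimal load vectors differ by at most $p$ in each coordinate. Let $A^-$ and $A^+$ be the least and greatest load on $M_1$ among these vectors. Then $f_t=\infty$ below $A^-$, and $f_t$ is constant from $A^+$ on. Moreover, $g(A)=f_t(A+L)-f_t(A)$ is an integer in $[-pL,0]$ for all $A\ge A^-$.

Let $K=p^2L$ and $R=Kp^2+p$. Take $A,A'\in[A^-,A^+]$ with $A'-A\ge R$, and Pareto optimal assignments $\sigma,\sigma'$ attaining $f_t(A)$ and $f_t(A')$. By the previous paragraph $\alpha(t)\ge Kp^2$, and therefore $\beta(t)\ge Kp$. For $h\in[K]$, let $j_h$ be least such that $\min\{\alpha,\beta\}\ge hp$ throughout $[j_h,t]$. Then $j_1<\cdots<j_K$ are rising jobs. The first $h$ of them have load at most $hp$ on either machine. So any subset of them can be moved to $M_1$ in $\sigma$, and to $M_2$ in $\sigma'$, keeping both feasible. Some $L$ of these jobs have the same pair $(a,b)$ of processing times, and moving $L/a$ of those shows that
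\[
g(A)\ \le\ -bL/a\ \le\ g(A'-L).
\]

Thus, within $[A^-,A^+-L]$, once $g$ exceeds a value $v$ at some point, it exceeds $v$ at all points at least $R$ further. So it crosses each of the $pL$ relevant thresholds at most $R+1$ times. It follows that $g$ changes value $O(RpL)=2^{O(p)}$ times on $[A^-,\infty)$, which proves the lemma.
\end{proof}

We process the job types in order, storing the current function $f$ by its pieces for each $0\le r<L$. Consider a type with multiplicity $\mu$, processing times $(a,b)$, and release date $C-c$. Let
\[
\widehat f(A)=\min_{0\le z\le\mu}\{f(A-za)+(\mu-z)b\}.
\]
The next function equals $\widehat f(\min\{A,c\})$ where this value is at most $c$, and $\infty$ elsewhere. To compute $\widehat f$, write $A=r+kL$ and $z=z_0+z_1L/a$ with $0\le z_0<L/a$, so that $A-za=r-z_0a+(k-z_1)L$. Fix $r$, $z_0$, and a piece of $f$ for the residue of $r-z_0a$. We then minimize an affine function, with $z_1$ and $k-z_1$ confined to fixed intervals. The result is a function of $k$ with at most two finite pieces. We take the lower envelope of these functions and greedily repartition it into maximal pieces. By Lemma~\ref{lem:pieces}, the stored description never exceeds $2^{O(p)}$ pieces. Makespan $C$ is achievable exactly when the final function is finite somewhere, so binary search gives:

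\begin{theorem}
Compact inputs $I$ of \threefield{R2}{r_j}{C_{\max}} can be solved in $2^{O(p_{\max})}\cdot|I|^{O(1)}$ time.
\end{theorem}

With a third machine, the slack can serve as a register on which we do arithmetic. We use rounds as in Section~\ref{sec:cap}. A \emph{move} $(X,a)\to(Y,b)$ is a job with processing time $b$ on its \emph{owner} $Y$, time $a$ on its \emph{partner} $X$, and time $7$ on the third machine. A \emph{filler} takes time $1$ on its owner and $7$ elsewhere. Each round other than the first and last consists of moves, padded with fillers so that all machines own the same load, and the budget grows by this load. Slacks then change only when jobs leave their owners. \emph{Using} a move, that is, assigning it to its partner, subtracts $a$ from the slack of $X$ and adds $b$ to that of $Y$.

Rounds are grouped into \emph{stages}. At the start of a stage the machines are named $X,Y,Z$, and their intended slacks are $x$, $N-x$ and $0$, where $N$ does not depend on the assignment. A stage has a ratio $\gamma\in\{2,4/3\}$ and consists of two rounds. The first has $N$ copies of $(Y,1)\to(Z,2)$ if $\gamma=2$, and of $(Y,3)\to(Z,4)$ if $\gamma=4/3$. The second has $N$ copies of $(X,3)\to(Y,3\gamma)$, and one copy of each special move below. After the stage we replace $N$ by $\gamma N$, and rename $Y,Z,X$ as $X,Y,Z$.
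\begin{center}
\begin{tabular}{c|c|c|c}
Stage & $\gamma$ & Special moves & Effect on $x$, with $b\in\{0,1\}$\\ \hline
choose & $2$ & $(Z,1)\to(Y,1)$ & $3\xi\mapsto3(2\xi)+b$, either $b$\\
plus & $2$ & $(X,2)\to(Y,4)$, \ $(Z,2)\to(X,1)$ & $3\xi+b\mapsto3(2\xi+b)+b$\\
minus & $2$ & $(X,2)\to(Y,4)$, \ $(X,2)\to(Z,4)$ & $3\xi+b\mapsto3(2\xi-b)+b$\\
clear & $2$ & $(X,1)\to(Z,2)$ & $3\xi+b\mapsto3(2\xi)$\\
test & $4/3$ & none & $3\xi\mapsto4\xi$
\end{tabular}
\end{center}
Before the stages comes a round with budget $N$, in which $X,Y,Z$ own $N-x_0$, $x_0$ and $N$ fillers. After the stages comes a round that does not increase the budget. It has $N$ jobs, for the final value of $N$, that take time $1$ on $X$ and $Y$ and time $7$ on $Z$.

\begin{lemma}\label{lem:stages}
Assume that initially $4\le x_0\le N-4$, that $N$ is a multiple of $3$ at the start of every stage, and that $x$ can only reach a stage of ratio $2$ in the form shown in the table. Then makespan $C$ is achievable if and only if the bits in the choose stages can be selected so that $x$ is a multiple of $3$ at the start of every test.
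\end{lemma}

\begin{proof}
Give the machines prices. In a stage, let $y=1/(\gamma N)$. The prices of $X,Y,Z$ are $\gamma y,\gamma y,y$ in its first round, and $\gamma y,y,y$ in its second. The initial round has the same prices as the round after it. In the final round all prices are $1/N$. So the only changes are that the price of $Y$ drops after the first round of each stage, and that of $X$ drops after the second.

Let $\Phi$ be the sum of the slacks weighted by the current prices. For a filler or a move, the product of price and processing time is at most $6y$ on its owner, is the same on its partner, and is at least $7y$ on any other machine. Hence $\Phi\le1$ after the initial round, and $\Phi$ never increases while the slacks are non-negative. The final round lowers it by at least $1$. A feasible assignment must therefore keep $\Phi=1$ until the final round. This means that fillers and moves go only to owners or partners, that $Y$ has zero slack after the first round of each stage, and that $X$ has zero slack after the second.

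The first round of a stage thus leaves slack $\gamma(N-x)$ on $Z$. In the second, the slack of $X$ must vanish, and only special moves change it modulo $3$. So a test requires $3\mid x$, and the special move of a clear stage is used exactly when $b=1$. In a plus or minus stage, each special move adds $1$ modulo $3$ to the slack of $X$. So neither is used if $b=0$, and both are used if $b=1$. The special move of a choose stage is optional. The new value of $x$ is $\gamma N$ minus the slack of $Z$, which gives the table.

Conversely, a stage of ratio $2$ maps $x$ to within $4$ of $2x$, and so all stages preserve $4\le x\le N-4$. If all tests pass, the moves just described can be carried out with the $N$ copies provided, and all slacks are non-negative. The jobs of the final round then fill $X$ and $Y$ exactly.
\end{proof}

Take an instance of \textsc{Subset Sum} with positive integers $a_1,\ldots,a_k$ and target $A$. Let $Q=3^g$ be the least power of $3$ exceeding $A+\sum_ja_j$, and let $h$ be least with $2^h>2Q$. For each $j$ we use a choose stage, $h$ plus or minus stages, and a clear stage. If the chosen bit is $b_j$, these map $x=3\xi$ to $3(2^{h+2}\xi+2o_jb_j)$, where $o_j=\sum_{e=0}^{h-1}\pm2^e$. By selecting the signs we can make $o_j$ any odd integer between $0$ and $2Q$, and so give it any residue modulo $Q$.

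Start with $N=9Q$ and $x_0=3\xi_0$, where $Q\le\xi_0<2Q$. Since $2$ is invertible modulo $Q$, we can select $\xi_0$ and $o_1,\ldots,o_k$ so that after all these stages $x=3\xi$ with
\[
\xi\ =\ 2^{(h+2)k}\xi_0+\sum_{j\in[k]}2^{(h+2)(k-j)+1}o_jb_j\ \equiv\ \sum_{j\in[k]}a_jb_j-A\pmod Q
\]
for every choice of the bits. We finish with $g+1$ tests. They all pass exactly when $Q\mid\xi$, that is, when $\sum_ja_jb_j=A$. The assumptions of Lemma~\ref{lem:stages} hold, and both the number of job types and the bit length of all numbers are polynomial. This proves:

\begin{theorem}\label{thm:R3}
\threefield{R3}{r_j}{C_{\max}} is NP-hard for compact inputs, even when $p_{\max}=7$.
\end{theorem}

\section{Discussion}

We determined which of the side constraints of~\cite{HS} can accompany arbitrarily many release dates on related machines. By reversing time, the same methods apply to due dates. In particular, sorting by due dates $d_t$ and taking $c_i(t)=q_id_t$ in $\text{ILP}_0$ solves \threefield{Qm}{M(j)}{\sum w_jU_j} within the bounds of Theorem~\ref{thm:main}.

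Three questions remain open. First, can the exponent of $p_{\max}$ in Theorem~\ref{thm:main} be reduced to $O(m)$? As Lemma~\ref{lem:prox} is nearly tight, improving its bound will not suffice. Second, our reduction for capacities lets $p_{\max}$ grow with $m$, and we do not know whether that problem is W[1]-hard for constant $p_{\max}$. Third, Theorem~\ref{thm:R3} relies on binary multiplicities. Is \threefield{R}{r_j}{C_{\max}} fixed-parameter tractable in $m+p_{\max}$ when the jobs are listed one by one?

\end{document}
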